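# THE CRITICAL DEMICONTRACTIVITY CONSTANT IN VISCOSITY APPROXIMATION FOR m-CYCLICALLY MONOTONE EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We ask how far from nonexpansive the mapping $T$ may be in the relaxed viscosity scheme of Chang, Cho and Kim in Hilbert spaces. Let $T$ be $\kappa$-demicontractive with $I-T$ demiclosed at zero, put $L=1/(1-\kappa)$, and let the equilibrium problem be $m$-cyclically monotone. Assume that a common solution exists, that the resolvent parameters vary slowly and stay away from zero, and that the relaxation weights lie in $[a,b]\subset(0,1)$ with $a$ close enough to $1$. We prove strong convergence for $L<2+6\cot^2(\pi/m)$, whereas the known composition rules require $L<2$. For mixed variational inequalities with a bounded linear $m$-cyclically monotone operator, the critical value of $L$ is within $1/2$ of $2\cot^2(\pi/2m)\sim 8m^2/\pi^2$. For general problems it also has order $m^2$, but a nonlinear example in $\mathbb R^3$ shows that the constant is strictly smaller. We also characterize subdifferentials by the convergence of the scheme.

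**AMS (MOS) Subject Classification.** 47H05, 47H09, 47J25

## 1. INTRODUCTION AND PRELIMINARIES

In what follows, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $\phi:C\times C\to\mathbb R$ satisfies the conditions of Blum and Oettli [6]:

(A1) $\phi(x,x)=0$ for all $x\in C$;

(A2) $\phi(x,y)+\phi(y,x)\le0$ for all $x,y\in C$;

(A3) $\limsup_{t\to0+}\phi(tz+(1-t)x,y)\le\phi(x,y)$ for all $x,y,z\in C$;

(A4) $\phi(x,\cdot)$ is convex and lower semicontinuous for all $x\in C$.

The *equilibrium problem* asks for $x^*\in C$ with
$$\phi(x^*,y)\ge0,\quad\forall y\in C.\tag{1.1}$$
We write $EP(\phi)$ for its solution set. For $T:C\to H$ with fixed point set $F(T)$, we put $\Omega=F(T)\cap EP(\phi)$.

Building on Moudafi [15], Combettes and Hirstoaga [11] and Takahashi and Takahashi [18], Chang, Cho and Kim [10] studied the scheme
$$\begin{cases}\phi(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\ z_n=\alpha_nf(u_n)+(1-\alpha_n)Tu_n,\\ x_{n+1}=\beta_nx_n+(1-\beta_n)z_n,\end{cases}\tag{1.2}$$
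where $u_n\in C$ and $f:H\to H$ is a contraction. They proved strong convergence for nonexpansive $T$. Their conditions on the parameters imply the following ones:

(i) $\alpha_n\in[0,1]$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(ii) $0<a\le\beta_n\le b<1$;

(iii) $\inf r_n>0$ and $r_{n+1}/r_n\to1$.

Since Browder and Petryshyn [7], relaxation has been used to treat wider classes of mappings. Let $\kappa\in[0,1)$. The mapping $T$ is a *$\kappa$-strict pseudocontraction* if
$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(I-T)x-(I-T)y\|^2,\quad\forall x,y\in C.$$
It is *$\kappa$-demicontractive* if $F(T)\neq\emptyset$ and this inequality holds whenever $y\in F(T)$. Equivalently,
$$\|x-Tx\|^2\le2L\langle x-Tx,x-p\rangle,\quad\forall x\in C,\ p\in F(T),\qquad L:=\frac1{1-\kappa}.\tag{1.3}$$

If $Tu_n$ is averaged with $u_n$, as in Ceng et al. [9], every $\kappa<1$ can be handled. Scheme (1.2) averages with $x_n$ instead, so the relaxation acts on the composition of $T$ with a resolvent. *Which values of $\kappa$ does this scheme tolerate?*

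The best results we know for such compositions are those of Bartz, Dao and Phan [5, Proposition 2.5], Giselsson and Moursi [12] and Cegielski [8]. For a general resolvent they require $L<2$. This corresponds to the bound $\gamma<4\mu$ on the step size in forward–backward splitting with a $\mu$-cocoercive operator.

The aim of this paper is to show that the answer is governed by the order of cyclic monotonicity. For an integer $m\ge2$, a subset of $H\times H$, or an operator with that graph, is *$m$-cyclically monotone* if
$$\sum_{i=1}^m\langle v_i,u_i-u_{i+1}\rangle\ge0\qquad(u_{m+1}=u_1)$$
for any $m$ of its points $(u_i,v_i)$. We always write $\theta=\pi/m$. Put
$$A_\phi x=\{v\in H:\phi(x,y)\ge\langle v,y-x\rangle,\ \forall y\in C\}$$
for $x\in C$, and $A_\phi x=\emptyset$ otherwise. We consider two classes of problems $(H,C,\phi)$.

- $\mathcal E_m$ consists of the problems for which $A_\phi$ is $m$-cyclically monotone. This holds if $\sum_{i=1}^m\phi(x_i,x_{i+1})\le0$ on all cycles of length $m$. In particular, $\mathcal E_2$ contains every problem.
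- $\mathcal L_m\subset\mathcal E_m$ consists of the mixed variational inequalities $\phi(x,y)=\langle Mx,y-x\rangle+g(y)-g(x)$. Here $M:H\to H$ is bounded, linear and $m$-cyclically monotone, and $g:C\to\mathbb R$ is convex and lower semicontinuous.

Call $\kappa$ *admissible* for a class if there is $a\in(0,1)$ with the following property. For every problem of the class, every $\kappa$-demicontractive $T$ with $I-T$ demiclosed at zero and $\Omega\ne\emptyset$, every contraction $f$, every $x_0$, and all parameters satisfying (i)–(iii) with this $a$, the sequence $\{x_n\}$ converges strongly to the point $x^*=P_\Omega f(x^*)$. Here $P_\Omega$ is the metric projection.

Let $L_m$ and $L_m^{\rm lin}$ be the suprema of $1/(1-\kappa)$ over the values admissible for $\mathcal E_m$ and $\mathcal L_m$, respectively. Theorems 2.1–2.3 give
$$2+6\cot^2\frac\pi m\le L_m\le L_m^{\rm lin},\qquad 0\le L_m^{\rm lin}-2\cot^2\frac\pi{2m}<\frac12,$$
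$$\frac6{\pi^2}\le\liminf_{m\to\infty}\frac{L_m}{m^2}\le\limsup_{m\to\infty}\frac{L_m}{m^2}<\frac8{\pi^2}=\lim_{m\to\infty}\frac{L_m^{\rm lin}}{m^2}.$$
Thus, for large $m$, linear operators are not the worst case, even with arbitrary convex constraints. We do not determine $L_m$ exactly for $m\ge3$. Theorem 2.4 characterizes subdifferentials through (1.2). Theorem 2.5 passes the bound $4\mu$ for the backward–forward method of [3] when $m\ge3$.

Using a primitive of the nonlinearity as a Lyapunov function is the idea of Lur'e and Postnikov in absolute stability theory; see also [19]. Our resolvents need not have a primitive, and the main work is to estimate their circulation. For Douglas–Rachford splitting, wider parameter ranges for subdifferentials than for monotone operators were found in [16].

We shall use the following known facts.

**Lemma 1.1.** ([1, 6, 11]) *The operator $A_\phi$ is maximal monotone and $EP(\phi)=A_\phi^{-1}0$. For $r>0$, the mapping $T_r=(I+rA_\phi)^{-1}:H\to C$ is firmly nonexpansive. The first line of (1.2) means that $u_n=T_{r_n}x_n$.*

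**Lemma 1.2.** ([2, 4]) *The rotation of the plane by $\theta$ is $m$-cyclically monotone. If $m\ge3$ and the linear span of $(u_1,v_1)$ and $(u_2,v_2)$ is $m$-cyclically monotone, then*
$$|\langle v_1,u_2\rangle-\langle v_2,u_1\rangle|\le2\tan\theta\,\sqrt{\langle v_1,u_1\rangle\langle v_2,u_2\rangle}.$$

For the inequality, test the points $k\cos(2i\theta)(u_1,v_1)+l\sin(2i\theta)(u_2,v_2)$, $1\le i\le m$. This gives $kl(\langle v_1,u_2\rangle-\langle v_2,u_1\rangle)\le\tan\theta\,(k^2\langle v_1,u_1\rangle+l^2\langle v_2,u_2\rangle)$ for all real $k,l$.

**Lemma 1.3.** (see [8]) *The fixed point set of a demicontractive mapping is closed and convex. If $T$ is a strict pseudocontraction, then $I-T$ is demiclosed at zero, that is, $y_n\rightharpoonup y$ and $y_n-Ty_n\to0$ imply $Ty=y$.*

**Lemma 1.4.** ([13]) *Let $a_n,b_n\ge0$ and $t_n\in[0,1]$ satisfy $\sum t_n=\infty$, $b_n=o(t_n)$ and $a_{n+1}\le(1-t_n)a_n+b_n$ for large $n$. Then $a_n\to0$.*

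## 2. MAIN RESULTS

We begin with the convergence theorem.

**Theorem 2.1.** *Let $m\ge2$, $\kappa\in[0,1)$ and $L=1/(1-\kappa)$. Assume one of the following:*

(a) *the problem belongs to $\mathcal E_m$ and $L<2+6\cot^2(\pi/m)$;*

(b) *the problem belongs to $\mathcal L_m$ and $L<2\cot^2(\pi/2m)$.*

*Let $T:C\to H$ be $\kappa$-demicontractive, with $I-T$ demiclosed at zero and $\Omega\ne\emptyset$, and let $f$ be a contraction with constant $\alpha<1$. There is $a\in(0,1)$, depending only on $m$ and $\kappa$, such that under (i)–(iii) every sequence (1.2) converges strongly to $x^*=P_\Omega f(x^*)$. If $\kappa<1/2$, any $a\in(\kappa/(1-\kappa),1)$ will do.*

The case $\kappa=0$ contains [10, Theorem 2.1].

**Proof.** The set $\Omega$ is closed and convex, so the contraction $P_\Omega f$ has a unique fixed point $x^*$. After a translation we may assume that $x^*=0$. Then $A=A_\phi$ satisfies $0\in A0$.

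The proof has six steps. The first three concern only the maximal monotone operator $A$. In them $r>0$ is fixed, $J=(I+rA)^{-1}$, and for $x\in H$ we write
$$u=Jx,\qquad w=x-u,\qquad q=\langle u,w\rangle\ge0,\qquad E=q+\|w\|^2.$$

**(I)** *An approximate primitive of $J$ in case (a).* Let $m\ge3$ and $\rho\in(0,1)$. Put
$$V(x)=\frac1{\rho^2}\int_0^\rho\langle J(\tau x),x\rangle\,d\tau,\qquad\eta_0=\frac{\tan\theta}{\sqrt3},\qquad\eta=\Big(\frac{1-\rho+\eta_0^2}\rho\Big)^{1/2}.$$
Both $J$ and $I-J$ are monotone and vanish at $0$, and $\langle w,x\rangle=E$. Hence
$$V(x)\ge0,\qquad0\le\tfrac12\|x\|^2-V(x)\le E/\rho.\tag{2.1}$$
We claim that, for all $x,h\in H$,
$$V(x+h)\le V(x)+\langle u,h\rangle+\eta\sqrt q\,\|h\|+\Big(\frac12+\frac\eta{\sqrt{1-\rho}}\Big)\|h\|^2.\tag{2.2}$$

On $[0,\rho]\times[0,1]$ define $X(\tau,s)=\tau(x+sh)$, $Y=J\circ X$ and $Z=X-Y$. These maps are Lipschitz with values in a Hilbert space, so they are differentiable almost everywhere. Subscripts $\tau,s$ denote partial derivatives. Put
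$$\tilde u(s)=Y(\rho,s)/\rho,\qquad \tilde w(s)=Z(\rho,s)/\rho,\qquad \tilde q=\langle\tilde u,\tilde w\rangle\ge0.$$
Integrating $\partial_s\langle Y,X_\tau\rangle-\partial_\tau\langle Y,X_s\rangle$ over the rectangle gives
$$V(x+h)-V(x)=\int_0^1\langle\tilde u,h\rangle\,ds+\frac1{\rho^2}\iint\big(\langle Y_s,Z_\tau\rangle-\langle Y_\tau,Z_s\rangle\big)\,d\tau\,ds.$$

The pair $(Y,Z)$ takes values in the graph of $rA$. The cyclic inequality is preserved by translations, dilations and limits. So, at a point of differentiability, the span of $(Y_\tau,Z_\tau)$ and $(Y_s,Z_s)$ is $m$-cyclically monotone. Moreover,
$$\langle Y_s,Z_s\rangle\le\frac{\|X_s\|^2}4=\frac{\tau^2\|h\|^2}4,$$
$$\int_0^\rho\langle Y_\tau,Z_\tau\rangle\,d\tau=\rho\langle\tilde u,x+sh\rangle-\int_0^\rho\|Y_\tau\|^2d\tau\le\rho\tilde q.$$
Lemma 1.2 and the Cauchy–Schwarz inequality in $\tau$ now yield
$$V(x+h)-V(x)\le\int_0^1\big(\langle\tilde u,h\rangle+\eta_0\sqrt{\tilde q}\,\|h\|\big)\,ds.\tag{2.3}$$

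Write $\tilde u-u=sh/2+\xi$, so that $\tilde w-w=sh/2-\xi$. By monotonicity,
$$0\le\langle\rho\tilde u-u,\rho\tilde w-w\rangle=\rho\big(s^2\|h\|^2/4-\|\xi\|^2\big)+(1-\rho)q-\rho(1-\rho)\tilde q.$$
Therefore
$$\|\xi\|+\eta_0\sqrt{\tilde q}\le\eta\Big(\frac{\rho\|\xi\|^2}{1-\rho}+\rho\tilde q\Big)^{1/2}\le\eta\Big(q+\frac{\|h\|^2}{1-\rho}\Big)^{1/2}.$$
Substituting this in (2.3) proves (2.2).

**(II)** *An approximate primitive in case (b).* Let $m\ge3$ and extend $g$ by $+\infty$ outside $C$. Then $A=M+\partial g$ and $0\in\partial g(0)$, and we may assume $g(0)=0$. Put $G(y)=g(y)+\frac12\langle My,y\rangle$ and $N=(M-M^*)/2$. Then $w-rNu\in r\partial G(u)$, and so $0\le rG(u)\le q$. Hence
$$V(x)=\langle x,u\rangle-\tfrac12\|u\|^2-rG(u)$$
satisfies (2.1) with $\rho=1$.

Let $\Delta u,\Delta w$ be the increments of $u,w$ when $x$ is replaced by $x+h$. The subgradient inequality gives
$$V(x+h)-V(x)\le\langle u,h\rangle+\langle h,\Delta u\rangle-\tfrac12\|\Delta u\|^2+r\langle Nu,\Delta u\rangle.$$
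Since $r\langle Mu,u\rangle\le q$ and $r\langle M\Delta u,\Delta u\rangle\le\langle\Delta u,\Delta w\rangle$, Lemma 1.2 implies
$$V(x+h)\le V(x)+\langle u,h\rangle+\tan\theta\,\sqrt{q\,\langle\Delta u,\Delta w\rangle}+\tfrac12\|h\|^2.\tag{2.4}$$

**(III)** *A descent inequality.* We find $\delta,K_0>0$ and $\lambda_0\in(0,1)$, depending only on $m$ and $L$, and a function $U=U_r$ such that
$$\delta\|x\|^2\le U(x)\le\tfrac12\|x\|^2,\qquad\big|U(x)-\tfrac12\|u\|^2\big|\le K_0E,\tag{2.5}$$
and, for all $x,d\in H$ and $0<\lambda\le\lambda_0$,
$$U(x-\lambda d)\le U(x)-\delta\lambda(E+\|d\|^2)-\lambda\Big(\langle u,d-w\rangle-\frac{\|d-w\|^2}{2L}\Big).\tag{2.6}$$

Put $y=d-w$. If $L<2$, take $U=\frac12\|\cdot\|^2$. Then (2.6) asks that
$$q+\frac{\|y\|^2}{2L}-\langle y,d\rangle+\Big(1-\frac\lambda2\Big)\|d\|^2\ge\delta(E+\|d\|^2).$$
For any $\lambda_0<2-L$ this holds with a small $\delta$.

Otherwise $m\ge3$. Increasing $L$ strengthens (2.6), so we may assume $L>2$. Take
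$$U(x)=\frac{1-t}2\|x\|^2+tV(x)-\mu\|w\|^2.$$
If $t\ge0$ and $0\le2\mu<1-t$, then (2.5) follows from (2.1) and $\|w\|\le\|x\|$. In each case we shall obtain
$$U(x-\lambda d)-U(x)\le-\lambda\Big(\langle u,y\rangle-\frac{\|y\|^2}{2L}\Big)-\lambda Q+O(\lambda^2\|d\|^2),$$
with $Q$ at least a positive multiple of $E+\|d\|^2$. A small $\lambda_0$ then gives (2.6).

In case (a), choose $\rho$ so close to $1$ that $(L-2)\eta^2<2$. Take $\mu=0$ and $t=(L-2)/(L-1)$. By (2.2), we can use
$$Q=q-t\eta\sqrt q\,\|d\|+\frac{\|y\|^2}{2L}-(1-t)\|y\|\|d\|+(1-t)\|d\|^2.$$
This form is positive definite in $(\sqrt q,\|y\|,\|d\|)$, because
$$1-t-\frac{L(1-t)^2}2-\frac{t^2\eta^2}4=\frac{(L-2)\big(2-(L-2)\eta^2\big)}{4(L-1)^2}>0.$$

In case (b), the condition $2<L<2\cot^2(\theta/2)$ implies $(1-2/L)^2\tan^2\theta<8/L$. Choose $\mu$ slightly below $1/L$ and $t=1-\mu-1/L$, so that $t^2\tan^2\theta<8/L$. For $h=-\lambda d$, write $\Delta u=-\lambda(d+k)/2$ and $\Delta w=-\lambda(d-k)/2$. Then $\langle\Delta u,\Delta w\rangle=\lambda^2p^2$, where $p\ge0$ and $\|d\|^2=4p^2+\|k\|^2$. The increment of $-\mu\|w\|^2$ is at most $\mu\lambda\langle w,d-k\rangle$. By (2.4), we can use
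$$Q=\Big(q-t\tan\theta\,\sqrt q\,p+\frac{2p^2}L\Big)+\Big(\frac{\|k\|^2+\|w\|^2}{2L}+\mu\langle w,k\rangle\Big).$$
Both brackets are positive definite. This proves (2.6).

**(IV)** *Variable resolvent parameters.* Set $a=1-\lambda_0$ and
$$\lambda_n=1-\beta_n,\quad w_n=x_n-u_n,\quad d_n=x_n-z_n,\quad e_n=\alpha_n(f(u_n)-u_n),$$
$$E_n=\langle u_n,w_n\rangle+\|w_n\|^2,\qquad D_n=E_n+\|d_n\|^2.$$
Then $x_{n+1}=x_n-\lambda_nd_n$ and
$$(1-\alpha_n)(u_n-Tu_n)=d_n-w_n+e_n.\tag{2.7}$$
By (1.3) with $p=0$,
$$\langle u_n,d_n-w_n\rangle-\frac{\|d_n-w_n\|^2}{2L}\ge-\langle u_n,e_n\rangle-\|d_n-w_n\|\|e_n\|.\tag{2.8}$$

Fix a small $\varepsilon>0$. For $j\in\mathbb Z$ put $s_j=e^{j\varepsilon}$ and $\chi_j(r)=\max\{0,1-|j-\varepsilon^{-1}\log r|\}$, so that $\sum_j\chi_j=1$. Let $x_n^j=u_n+(s_j/r_n)w_n$. Then $T_{s_j}x_n^j=u_n$. Define
$$\widetilde W_n=\sum_j\chi_j(r_n)\,U_{s_j}(x_n^j).$$
In the rest of this step, $n$ is large in terms of $\varepsilon$, and the implied constants depend on neither $n$ nor $\varepsilon$.

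If $\chi_j(r_n)\ne0$, then (iii) gives $x_n^j=x_n+\tau w_n$ and $x_{n+1}^j=x_{n+1}+\tau'w_{n+1}$ with $|\tau|,|\tau'|\le3\varepsilon$. Apply (2.6) with
$$r=s_j,\qquad x=x_n^j,\qquad\lambda=\lambda_n,\qquad d=d_n+(\tau w_n-\tau'w_{n+1})/\lambda_n.$$
Here $w=(1+\tau)w_n$, $\lambda_n\ge1-b$, and
$$\langle u_n,w_{n+1}\rangle=E_{n+1}+\langle\lambda_nd_n-w_n,w_{n+1}\rangle=O(D_n+E_{n+1}).$$
Hence replacing $d,w$ by $d_n,w_n$ in the last two terms of (2.6) costs $O(\varepsilon)(D_n+E_{n+1})$.

Sum these inequalities with the weights $\chi_j(r_n)$. By (iii), $\sum_j|\chi_j(r_{n+1})-\chi_j(r_n)|\to0$. By the second part of (2.5), changing the weights on the left to $\chi_j(r_{n+1})$ therefore costs $o(1)E_{n+1}$. Using (2.8), we obtain a constant $K_1$ such that
$$\widetilde W_{n+1}\le\widetilde W_n-\delta(1-b)D_n+\lambda_n\langle u_n,e_n\rangle+2\sqrt{D_n}\,\|e_n\|+K_1\varepsilon(D_n+E_{n+1}).$$

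Put $W_n=\widetilde W_n-K_1\varepsilon E_n$, and note that $E_n\le\|x_n\|^2$. For small $\varepsilon$ we have $\frac\delta2\|x_n\|^2\le W_n\le\|x_n\|^2$. Young's inequality then gives $\delta_1,K_2>0$ with
$$W_{n+1}\le W_n-2\delta_1D_n+\lambda_n\langle u_n,e_n\rangle+K_2\|e_n\|^2.\tag{2.9}$$

**(V)** *The sequence $\{x_n\}$ is bounded.* We have
$$\langle u_n,e_n\rangle\le\alpha_n\big(\langle f(0),u_n\rangle-(1-\alpha)\|u_n\|^2\big),\qquad\|e_n\|\le\alpha_n(\|f(0)\|+2\|u_n\|),$$
and $W_n\le\|u_n\|^2+2D_n$. Since $\alpha_n\to0$, (2.9) yields $c,K_3>0$ such that, for large $n$,
$$W_{n+1}\le(1-c\alpha_n)W_n+\alpha_n\lambda_n\langle f(0),u_n\rangle-\delta_1D_n+K_3\alpha_n^2.\tag{2.10}$$
As $\|u_n\|=O(\sqrt{W_n})$, it follows that $W_{n+1}\le(1-c\alpha_n/2)W_n+O(\alpha_n)$. So $\{W_n\}$, $\{x_n\}$ and $\{u_n\}$ are bounded.

**(VI)** *The sequence $\{x_n\}$ tends to $0$.* Let
$$\gamma_n=\max\{0,\ \alpha_n\lambda_n\langle f(0),u_n\rangle-\delta_1D_n\}.$$
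Suppose that $\gamma_n>\varepsilon_0\alpha_n$ along a subsequence, for some $\varepsilon_0>0$. Along it, $\langle f(0),u_n\rangle>\varepsilon_0$ and $D_n\to0$. Thus $w_n/r_n\to0$, and $u_n-Tu_n\to0$ by (2.7).

Let $p$ be a weak cluster point of $\{u_n\}$ along this subsequence. Since $w_n/r_n\in Au_n$, maximal monotonicity gives $0\in Ap$. Demiclosedness gives $Tp=p$. So $p\in\Omega$ and $\langle f(0),p\rangle\ge\varepsilon_0$, which contradicts $P_\Omega f(0)=0$.

Hence $\gamma_n=o(\alpha_n)$. By (2.10) and Lemma 1.4, $W_n\to0$, and the theorem follows. ∎

Plane rotations show that the bound in (b) is within $1/2$ of the best possible. Indeed, with $c_m=\cos(\pi/2m)$,
$$\frac{c_m}{1-c_m}-2\cot^2\frac\pi{2m}=\frac{c_m}{1+c_m}<\frac12.$$

**Theorem 2.2.** *Let $m\ge2$ and $L>c_m/(1-c_m)$, or let $m=2$ and $L>2$. There are a problem in $\mathcal L_m$ with $C=H=\mathbb R^2$ and a linear $\kappa$-strict pseudocontraction $T$ with $\Omega=\{0\}$ such that $\|x_n\|\to\infty$ whenever $f=0$, $r_n=1$, $x_0\ne0$ and (i), (ii) hold.*

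**Proof.** Identify $\mathbb R^2$ with $\mathbb C$. For $\zeta\ne0$ with argument $\theta$, put
$$\phi(x,y)=\langle\zeta x,y-x\rangle,\qquad Tx=\tau x,\qquad\tau=1-L+L\frac{1+\zeta}{|1+\zeta|}.$$
The problem belongs to $\mathcal L_m$ by Lemma 1.2. Since $|\tau+L-1|=L$, the mapping $T$ is a $\kappa$-strict pseudocontraction. With $\omega=\tau/(1+\zeta)$, the scheme reads
$$x_{n+1}=\big(\beta_n+(1-\beta_n)(1-\alpha_n)\omega\big)x_n.$$
If $\operatorname{Re}\omega>1$, every factor has positive real part, and these real parts eventually exceed a constant greater than $1$. So it suffices to arrange $\operatorname{Re}\omega>1$.

In the first case take $\zeta=e^{i\theta}$. Then $\operatorname{Re}\omega=L/(2c_m)-(L-1)/2>1$. In the second case choose $\zeta$ with $s=|1+\zeta|\in(1,L-1)$. Then $\operatorname{Re}\omega-1=(s-1)(L-1-s)/s^2>0$. ∎

Next we show that nonlinear problems fail earlier than all problems of $\mathcal L_m$. The mapping $T$ below is demicontractive; we do not claim that it is a strict pseudocontraction.

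**Theorem 2.3.** *There is a constant $c_*<8/\pi^2$ such that the following holds for all large $m$ and all $L>c_*m^2$. There are a problem in $\mathcal E_m$ with $C=H=\mathbb R^3$, a continuous $\kappa$-demicontractive $T$ with $\Omega=\{0\}$, and a point $x_0$ such that, for $f=0$ and $r_n=1$, the sequence (1.2) stays away from $0$ whenever $\sup\alpha_n$ and $\sup(1-\beta_n)$ are small enough. In particular, $L_m\le c_*m^2$ for large $m$.*

**Proof.** We choose a small absolute constant $\delta>0$, then $c>0$ small in terms of $\delta$, and finally $m$ large. The proof has four steps.

**(I)** *An isoperimetric inequality.* Use polar coordinates $(s,\vartheta)$ on the closed unit disc. Let $\psi_0(0)=0$, with $\psi_0'=1$ on $[0,1-\delta]$ and $\psi_0'=\frac12$ on $(1-\delta,1]$. Measure length by
$$d\ell^2=(1-c^2\psi_0'(s)^2)\,ds^2+s^2d\vartheta^2=\sigma^2d\rho^2+s^2d\vartheta^2,$$
where $\sigma=\sqrt{1-c^2}$ and $\rho(s)=\sigma^{-1}\int_0^s(1-c^2\psi_0'^2)^{1/2}$. Write $\rho(1)=1+\eta$. Then $s\le\rho\le(1+\eta)s$, with $\rho=s$ for $s\le1-\delta$, and
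$$\eta=\tfrac38c^2\delta+O(c^4),\qquad\eta\le\delta(1-\sigma)/\sigma.$$
Put $\tau=0.98$ and define the following functions of $s$:
$$k_1=\tfrac\sigma2\rho^2,\qquad k_2=\tfrac\sigma2\min\{\rho,\tau\}^2,\qquad k=(1-3.1\eta)k_1+3\eta k_2.$$
Then
$$2k(1)\ge(1-\eta/4)\,\sigma(1+\eta)^2=1-\tfrac12c^2+\tfrac{21}{32}c^2\delta+O(c^4).\tag{2.11}$$
We claim that every closed Lipschitz curve of length $\ell$ in the punctured disc satisfies
$$\Big|\oint k\,d\vartheta\Big|\le\Lambda:=\frac{\ell^2}{4\pi}.\tag{2.12}$$

We adapt Schmidt's proof [17] of the isoperimetric inequality. Since the curve can be reversed, an upper bound for the integral is enough. Let $I_i=\oint k_i\,d\vartheta$, let $N$ be the winding number, and let $\rho_1\le\rho_2$ be the extreme values of $\rho$ on the curve. For $\rho_3\ge\rho_2$, define on $[\rho_1,\rho_3]$
$$v(\rho)=\frac\sigma2\Big(\rho\pm\frac{\rho_1\rho_3}\rho\Big),\qquad h(\rho)=\frac\sigma{2\rho}\sqrt{(\rho_3^2-\rho^2)(\rho^2-\rho_1^2)},\qquad p=\frac\sigma2(\rho_3\pm\rho_1).$$
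The sign is $+$ if $N\ge1$ and $-$ otherwise. Direct computation gives
$$v^2+h^2=p^2,\qquad2\sigma\int_{\rho_1}^{\rho_3}h\,d\rho=\frac{\pi\sigma^2}4(\rho_3-\rho_1)^2,\qquad\oint\rho v\,d\vartheta=I_1+\pi\sigma\rho_1\rho_3|N|.$$
Consequently,
$$\oint\rho v\,d\vartheta+2\sigma\int_{\rho_1}^{\rho_3}h\,d\rho\ge I_1+\pi p^2+\pi\sigma(1-\sigma)\rho_1^2|N|.\tag{2.13}$$

Let $\ell_0\le(1+\eta)\ell$ be the length of the curve in the metric $\sigma^2d\rho^2+\rho^2d\vartheta^2$. Take $\rho_3=\rho_2$. We have $\rho v\,d\vartheta+\sigma h|d\rho|\le p\,d\ell_0$, and the curve crosses each level between $\rho_1$ and $\rho_2$ at least twice. So the left side of (2.13) is at most $p\ell_0$, and
$$I_1\le\frac{\ell_0^2}{4\pi}-\pi\sigma(1-\sigma)\rho_1^2|N|.\tag{2.14}$$
Thus $I_1\le\Lambda$ if $\rho_2\le1-\delta$. Applying this to the radial retraction of the curve onto $\{s\le\tau\}$ shows that $I_2\le\Lambda$ for every curve. Hence (2.12) follows whenever $I_1\le(1+\eta/10)\Lambda$. Three cases remain.

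*Case 1: $\rho_1\ge\tau$ and $N=0$.* Here $I_2=0$ and $I_1\le(1+\eta)^2\Lambda$, which gives (2.12) directly.

*Case 2: $\rho_1\ge\tau$ and $N\ne0$.* Since $k_1\le s$, we have $I_1\le\ell$, and so $I_1\le\Lambda$ if $\ell\ge4\pi$. If $\ell<4\pi$, then (2.14) gives
$$I_1\le\Lambda+12\pi\eta-\pi\sigma(1-\sigma)\tau^2\le\Lambda,$$
because $\eta\le\delta(1-\sigma)/\sigma$ and $\delta$ is small.

*Case 3: $\rho_1<\tau$ and $\rho_2>1-\delta$.* Take $\rho_3=\rho_2+400\eta\le1+\delta$. On $[1-\delta,\rho_3]$ we have $\rho_1\rho_3/\rho^2\le0.99$, and therefore
$$0<v\le2\sigma,\qquad v'\ge\sigma/200,\qquad h\le\sqrt\delta.$$
In particular, $(1+\eta)v(\rho)\le v(\rho+400\eta)$ on $[1-\delta,\rho_2]$. Put $\tilde h(\rho)=h(\rho)$ for $\rho\le1-\delta$ and $\tilde h(\rho)=h(\rho+400\eta)$ otherwise. Then
$$\rho v\,d\vartheta+\sigma\tilde h|d\rho|\le p\,d\ell,\qquad\int_{\rho_1}^{\rho_2}\tilde h\,d\rho\ge\int_{\rho_1}^{\rho_3}h\,d\rho-400\eta\sqrt\delta.$$
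By (2.13), $I_1\le\Lambda+800\eta\sqrt\delta$. In this case $\ell\ge1/100$, so $I_1\le(1+\eta/10)\Lambda$ for small $\delta$. This proves (2.12).

**(II)** *Passage to $\mathbb R^3$.* Choose a smooth radial function $\psi$ on $\mathbb R^2$, depending only on $\delta$, that vanishes near $0$ and is constant for $s\ge1$. We require $0\le\psi'\le\psi_0'$ on $[0,1]$ and $\psi(1)\ge1-0.6\delta$. By (2.11), for small $c$,
$$Q:=\sqrt{1-c^2\psi(1)^2}\le1-\tfrac12c^2+0.6c^2\delta<2k(1).\tag{2.15}$$
For $x=(z,t)\in\mathbb R^2\times\mathbb R$ put
$$\Phi(x)=\psi(z)\sin t,\qquad G_x(\xi)=\|\xi\|^2-c^2\|D^2\Phi(x)\xi\|^2,\qquad P(x)=\Big(1-\frac{\sin^2t}{10}\Big)\Pi z,$$
where $\Pi$ is the metric projection onto the unit disc.

Consider a Lipschitz curve with velocity $\xi=(\zeta,\xi_3)$. Let $\dot P$ be the velocity of its image under $P$, and put $B=\|\zeta\|^2\sin^2t+\xi_3^2$. By the Cauchy–Schwarz inequality,
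$$\|\dot P\|^2\le\Big(1-\frac{\sin^2t}{50}\Big)\Big(\|\zeta\|^2+\frac{\xi_3^2}2\Big)\le\|\xi\|^2-\frac B{50}.$$
Since $\psi\circ\Pi=\psi$, we have $\langle\nabla\psi(P),\dot P\rangle=\langle\nabla\psi(z),\zeta\rangle+O(\|\zeta\|\sin^2t+|\xi_3\sin t|)$. Squaring this, and computing $D^2\Phi$, we find
$$\langle\nabla\psi(P),\dot P\rangle^2=\langle\nabla\psi(z),\zeta\rangle^2+O(B),\qquad\|D^2\Phi(x)\xi\|^2=\langle\nabla\psi(z),\zeta\rangle^2+O(B).$$
The constants depend only on $\psi$. For small $c$ it follows that
$$\|\dot P\|^2-c^2\langle\nabla\psi(P),\dot P\rangle^2\le G_x(\xi).$$
As $0\le\psi'\le\psi_0'$, the $\ell$-length of the image is at most the $G$-length of the curve.

Let $Y(x)=k(\|P(x)\|)\,\|z\|^{-2}(z^\perp,0)$, where $z^\perp$ is $z$ rotated by $\pi/2$. Since $k$ is a multiple of $s^2$ near $0$, the field $Y$ extends by $0$ to the axis $z=0$, and it is bounded and Lipschitz. By (2.12), every closed polygon of $G$-length $\ell_G$ satisfies
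$$\Big|\oint\langle Y,dx\rangle\Big|\le\frac{\ell_G^2}{4\pi}.\tag{2.16}$$
Polygons that meet the axis are covered by continuity.

**(III)** *The equilibrium problem.* By (2.15) we can fix $\nu$ with $Q/(2k(1))<\nu<1$. Put
$$\varepsilon=\nu\pi/m,\qquad R=c\nabla\Phi+\varepsilon Y,\qquad J=(I+R)/2.$$
For small $c$ and large $m$, the map $R$ is $\frac14$-Lipschitz, and $R0=0$. Hence $J$ is a bi-Lipschitz bijection, and $A=J^{-1}-I$ is Lipschitz with $A0=0$.

We show that $A$ is $m$-cyclically monotone. Take a cycle $x_1,\dots,x_m$ and put $u_i=Jx_i$ and $w_i=x_i-u_i$. With $\Delta$ denoting forward differences, summation by parts gives
$$S:=\sum\langle w_i,u_i-u_{i+1}\rangle=\frac18\sum\big(\|\Delta x_i\|^2-\|\Delta Rx_i\|^2\big)+\frac12\sum\Big\langle\frac{Rx_i+Rx_{i+1}}2,\Delta x_i\Big\rangle.$$
The last sum is the trapezoidal approximation to $\oint\langle R,dx\rangle=\varepsilon\oint\langle Y,dx\rangle$. Its error is at most $\mathcal S/16$, where $\mathcal S=\sum\|\Delta x_i\|^2$. So
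$$S\ge\frac{\mathcal S}{16}-\frac\varepsilon2\|Y\|_\infty\sqrt{m\mathcal S}.$$
This is nonnegative if $\mathcal S\ge K/m$, for a suitable $K$ independent of $m$.

If $\mathcal S<K/m$, all edges have length $O(m^{-1/2})$. Let $\ell_i$ be their $G$-lengths. Since $D^2\Phi$ is Lipschitz and $\varepsilon\to0$, the trapezoidal error on the $i$th edge is $o(1)\ell_i^2$, and $\|\Delta x_i\|^2-\|\Delta Rx_i\|^2=(1+o(1))\ell_i^2$. Both estimates are uniform as $m\to\infty$. By (2.16), for large $m$,
$$S\ge\frac{1-o(1)}8\sum\ell_i^2-\frac\nu{8m}\Big(\sum\ell_i\Big)^2\ge0.$$
Thus $\phi(x,y)=\langle Ax,y-x\rangle$ defines a problem in $\mathcal E_m$, with $T_1=J$ and $0\in EP(\phi)$.

**(IV)** *The mapping $T$.* Let $\Gamma=\{\|z\|=1,\ t=0\}$. Near $\Gamma$ put $e(x)=(z^\perp/\|z\|,0)$ and $D(x)=\operatorname{dist}(x,\Gamma)^2$. Write $u=Jx$ and $w=x-u$. On $\Gamma$ we have
$$\langle u,e\rangle=\varepsilon k(1)/2,\qquad\langle u,w\rangle\le Q^2/4,\qquad\|w\|\le1.$$
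Let $\omega=Q^2/(\varepsilon k(1))$ and $y_0=\omega e-w+\nabla D$. On $\Gamma$ we get $\langle y_0,u\rangle\ge Q^2/4$ and $\|y_0\|\le\omega+1$. Moreover,
$$\lim_{m\to\infty}\frac{2(\omega+1)^2}{Q^2m^2}=\frac8{\pi^2}\Big(\frac Q{2\nu k(1)}\Big)^2<\frac8{\pi^2}.$$
Fix $c_*$ strictly between this limit and $8/\pi^2$. For large $m$ and $L>c_*m^2$, we have $\|y_0\|^2<2L\langle y_0,u\rangle$ in a neighbourhood of $\Gamma$.

Take a continuous function $\chi$ with values in $[0,1]$, supported in this neighbourhood and equal to $1$ on a tube $\{D\le d_0\}$, where $0<d_0<1/4$. Define
$$y=\chi y_0+(1-\chi)u,\qquad T(Jx)=Jx-y(x).$$
By convexity, $\|y\|^2<2L\langle y,u\rangle$ for all $x\ne0$. So $T$ is continuous, $F(T)=\{0\}$, and (1.3) holds.

In the tube, $TJx-x=-\omega e-\nabla D$, while $\langle\nabla D,e\rangle=0$ and $\|\nabla D\|^2=4D$. If $x_n$ lies in the tube and $\lambda_n=1-\beta_n$ is small, Taylor's formula gives
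$$D(x_{n+1})\le(1-4\lambda_n)D(x_n)+K'\lambda_n(\alpha_n+\lambda_n),$$
with $K'$ independent of $n$. When $\sup\alpha_n$ and $\sup\lambda_n$ are small, a sequence that starts on $\Gamma$ therefore never leaves the tube. ∎

The next theorem identifies the problems that, together with their linear perturbations, tolerate every $\kappa<1$. For $v\in H$ put $\phi_v(x,y)=\phi(x,y)-\langle v,y-x\rangle$.

**Theorem 2.4.** *Let $\phi$ satisfy (A1)–(A4). Every $\kappa<1$ is admissible for the class $\{\phi_v:v\in H\}$ if and only if $A_\phi$ is the subdifferential of a proper convex lower semicontinuous function.*

*If $A_\phi$ is not such a subdifferential, then for each $r>0$ there are $v\in H$, an affine strict pseudocontraction $T$ with $F(T)\cap EP(\phi_v)=\{p\}$, and a point $x_0$ with the following property. The sequence (1.2) for $\phi_v$, with $f\equiv p$ and $r_n=r$, fails to converge to $p$ for every choice of parameters satisfying (i) and (ii).*

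**Proof.** If $A_\phi$ is a subdifferential, then $A_{\phi_v}=A_\phi-v$ is $m$-cyclically monotone for every $m$, and Theorem 2.1 applies.

Suppose that it is not, and let $J=T_r$. By Moreau's theorem [14], a nonexpansive gradient of a convex function is a proximal mapping. Since $J$ is monotone and nonexpansive, it is therefore not a gradient, and its circulation around some triangle is nonzero. By the theorems of Rademacher and Green, there are a two-dimensional subspace $H_0$ and a point $\bar x$ such that
$$j(\xi)=P_{H_0}\big(J(\bar x+\xi)-J\bar x\big),\qquad\xi\in H_0,$$
has a nonsymmetric derivative $M$ at $0$.

Since $M$ is monotone and nonsymmetric, $\det M>0$. Choose a rotation $R$ of $H_0$ by $\pm\pi/2$ with $\operatorname{tr}(RM)>0$. Both eigenvalues of $RM$ have positive real parts. For large $t>1$, the same is true of $K=tRM-I$. Put
$$p=J\bar x,\qquad v=(\bar x-p)/r,\qquad Tu=p+tRP_{H_0}(u-p).$$
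Then $T$ is a strict pseudocontraction with $\kappa=(t^2-1)/(t^2+1)$, and $F(T)=\{p\}\subset EP(\phi_v)$.

The resolvent of $\phi_v$ is $J(\cdot+rv)$. If $x_0\in p+H_0$ and $x_0\ne p$, then $\xi_n=x_n-p$ stays in $H_0$ and
$$\xi_{n+1}=\beta_n\xi_n+(1-\beta_n)(1-\alpha_n)\,tRj(\xi_n).$$
No $\xi_n$ vanishes. Indeed, $\xi_{n+1}=0$ implies $0=\langle\xi_n,j(\xi_n)\rangle\ge\|j(\xi_n)\|^2$, and then $\xi_n=0$.

Suppose that $\xi_n\to0$. Then $\xi_{n+1}=\xi_n+(1-\beta_n)\big(K\xi_n+o(\|\xi_n\|)\big)$. By Lyapunov's theorem, $H_0$ has an inner product for which $\langle K\xi,\xi\rangle_*\ge c\|\xi\|_*^2$ with $c>0$. So the positive sequence $\|\xi_n\|_*$ is eventually increasing, which is a contradiction. ∎

Finally, the descent inequality (2.6) yields a splitting theorem. Recall that $B$ is *$\mu$-cocoercive* if $\langle Bx-By,x-y\rangle\ge\mu\|Bx-By\|^2$ for all $x,y$, where $\mu>0$.

**Theorem 2.5.** *Let $A$ be maximal monotone and $m$-cyclically monotone, let $B:H\to H$ be $\mu$-cocoercive, and suppose that $A+B$ has a zero. Let*
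$$0<\gamma<\big(4+12\cot^2(\pi/m)\big)\mu.$$
*There is $\lambda_0>0$, depending only on $m$ and $\gamma/\mu$, such that for every $x_0\in H$ and $0<\lambda\le\lambda_0$ the sequence $\{u_n\}$ defined by*
$$u_n=(I+\gamma A)^{-1}x_n,\qquad x_{n+1}=(1-\lambda)x_n+\lambda(u_n-\gamma Bu_n)$$
*converges weakly to a zero of $A+B$. If $A=M+\partial g$, with $M$ bounded, linear and $m$-cyclically monotone and $g$ proper, convex and lower semicontinuous, the same holds for $0<\gamma<4\mu\cot^2(\pi/2m)$.*

For $m=3$ the two bounds are $8\mu$ and $12\mu$.

**Proof.** By cocoercivity, $B$ takes a single value $b^*$ on the zeros of $A+B$. Replacing $A$, $B$, $x_n$ by $A+b^*$, $B-b^*$, $x_n+\gamma b^*$ leaves $u_n$ unchanged. So we may assume $b^*=0$.

Choose $L\ge\max\{1,\gamma/(2\mu)\}$ in the relevant range of Theorem 2.1. Translate any zero $p$ to the origin, and apply (2.6) with $r=\gamma$ and $d=x_n-u_n+\gamma Bu_n$. The last bracket in (2.6) is nonnegative by cocoercivity. Hence $U(x_n)$ decreases and $E+\|d\|^2\to0$.

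By (2.5), $\|u_n-p\|$ converges for every zero $p$. Also $x_n-u_n\to0$ and $Bu_n\to0$. By maximal monotonicity, every weak cluster point of $\{u_n\}$ is a zero of both $A$ and $B$. Opial's lemma now gives weak convergence. ∎
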